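\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A\arabic{lem}}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\IC}{\mathrm{IC}}
\title{Limits of model selection for multistep ahead predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how far a selected model can extrapolate.
We consider Bayesian predictive distributions in nested Gaussian regression models whose increments are orthogonal for both the data and the target variables.
For every such design, we find the best leading constant in an oracle inequality for the Kullback--Leibler risk, over all selection rules.
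It equals $\max\{1,\gamma\}$, where $\gamma$ is computed from the two Fisher information matrices.
If $\gamma<1$, the criterion MSPIC of Yano and Komaki is efficient.
If $\gamma>1$, its risk is infinite at every parameter point, and no rule is efficient.
For regularly growing designs, the transition occurs where the target carries $\sqrt{(i\log i)/8}$ times as much information on the $i$-th coefficient as the data.
Beyond the transition, we give a penalty that is optimal including its constant.
For predicting $cN$ variables from $N$ under bounded covariate shift, the best remainder has order $c^{2}/\log c$, and MSPIC attains it.
\end{abstract}

\section{Introduction}

Consider the following prediction problem.
We observe $x^{(N)}=\Phi\theta+\epsilon$, and we want the joint distribution of $y^{(M)}=\tilde{\Phi}\theta+\tilde{\epsilon}$.
All errors are independent and Gaussian with mean zero and a known common variance.
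We are given nested linear submodels $\mathcal{M}_{0}\subset\mathcal{M}_{1}\subset\cdots$ for $\theta$.
We select one of them from the data and report its Bayesian predictive distribution under the uniform prior.

For example, fit a curve with basis functions that are orthogonal under both designs.
Let $\lambda_{i}$ be the information on the $i$-th coefficient in the target divided by that in the data.
If the same experiment is repeated $c=M/N$ times, then $\lambda_{i}=c$.
If the data are blurred and the target is not, then $\lambda_{i}$ grows with $i$.

\citet{YK} computed the Kullback--Leibler risk of each submodel and proposed an unbiased estimator of it, MSPIC, as an information criterion.
Their theory treats one fixed submodel at a time.
In their regression experiment, the predictions selected by MSPIC deteriorate sharply under strong extrapolation.
This suggests a question.
How much more informative than the data can the target be before the selected submodel stops predicting as well as the best one?
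When this happens, would another criterion do better?

The difficulty comes from an asymmetry of Bayesian predictive distributions.
Keeping the $i$-th coefficient costs only $\log(1+\lambda_{i})$.
Dropping it costs $\lambda_{i}h_{i}^{2}$, where $h_{i}$ is the coefficient in units of its standard error.
Thus a signal that the data cannot detect may cost more than the whole submodel that contains it.

We show that in such orthogonal designs this is the only obstruction.
One index describes the oracle inequalities that selection rules can satisfy, with no assumption on the regularity of $(\lambda_{i})$.
The same index governs the overfitting of MSPIC.
As a result, outside one boundary case, MSPIC is efficient exactly when some selection rule is efficient.
The obstruction concerns the selection of a single submodel, and averaging removes it.

Section 2 sets up the problem and defines the index.
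Section 3 characterizes the attainable oracle inequalities.
Section 4 treats MSPIC and corrects its penalty in the region where it fails.
Section 5 works out two examples: extrapolation from blurred data, and long horizons under covariate shift.
Section 6 concludes.

\section{Notations and Assumptions}

We assume that the Fisher information matrices $g^{(p)}$ of the data and $g^{(q)}$ of the target are nonsingular.
The submodels have dimensions $0=d_{0}<d_{1}<\cdots$, and the last one is the full model.
We choose linear coordinates $h$ in which $g^{(p)}=I$ and $\mathcal{M}_{m}$ is spanned by the first $d_{m}$ axes.
We write $Q$ for $g^{(q)}$ in these coordinates and $\Pi_{m}$ for the projection onto $\mathcal{M}_{m}$.
By sufficiency, we observe $x=h+z$ with $z\sim N(0,I)$, and we predict $y\sim N(h,Q^{-1})$.

The Bayesian predictive distribution in $\mathcal{M}_{m}$ is $N(\Pi_{m}x,S_{m}^{-1})$, where $S_{m}=(Q^{-1}+\Pi_{m})^{-1}$.
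Twice its Kullback--Leibler loss is
\begin{equation}
L_{m}=(h-\Pi_{m}x)^{\top}S_{m}(h-\Pi_{m}x)+D_{m}-\tr(S_{m}\Pi_{m}),
\quad D_{m}=\log|I+\Pi_{m}Q\Pi_{m}|.
\label{loss}
\end{equation}
Put $\tilde{S}_{m}=(I-\Pi_{m})S_{m}(I-\Pi_{m})$ and $B_{m}=h^{\top}\tilde{S}_{m}h$. Then
\[
R_{m}=\E_{h}L_{m}=B_{m}+D_{m},
\qquad
\mathrm{MSPIC}(m)=x^{\top}\tilde{S}_{m}x-\tr\,\tilde{S}_{m}+D_{m}.
\]
These are the formulas of \citet{YK}, which are exact in our setting.

A \emph{rule} $\hat{m}$ is any index chosen from $x$, possibly with randomization.
Its risk is $R(h,\hat{m})=\E_{h}L_{\hat{m}}$, and the oracle risk is $R^{*}(h)=\min_{m}R_{m}$.
For $\kappa,C\geq1$, we say that $\hat{m}$ \emph{attains} $(\kappa,C)$ if
\[
R(h,\hat{m})\leq\kappa R^{*}(h)+C\quad\text{for all }h.
\]

We call the design \emph{commuting} if $Q$ commutes with every $\Pi_{m}$.
We may then take $Q=\mathrm{diag}(\lambda_{i})$ with $\lambda_{i}>0$, and
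\begin{equation}
\begin{gathered}
D_{m}=\sum_{i\leq d_{m}}\log(1+\lambda_{i}),\qquad
B_{m}=\sum_{i>d_{m}}\lambda_{i}h_{i}^{2},\\
L_{m}=D_{m}+B_{m}+\sum_{i\leq d_{m}}\frac{\lambda_{i}}{1+\lambda_{i}}(z_{i}^{2}-1)\geq B_{m}.
\end{gathered}
\label{diag}
\end{equation}
We also allow \emph{infinite} commuting designs.
These have infinitely many submodels, $D_{m}\to\infty$, and the loss (\ref{diag}); the parameter ranges over all sequences with $B_{0}<\infty$.
In an infinite design, a rule is \emph{efficient} if for every $\kappa>1$ it attains $(\kappa,C)$ with some $C$.

For a penalty $p=(p_{m})$ in a commuting design, we write
\[
\IC_{p}(m)=p_{m}-\sum_{i\leq d_{m}}\lambda_{i}(x_{i}^{2}-1).
\]
Up to a term free of $m$, MSPIC is the case $p_{m}=D_{m}$, and we use this form in infinite designs.
If a criterion has no minimizer, we set $\hat{m}=\infty$ and count the loss as infinite.

We now define the index.
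Let $\varphi(\tau)=\{\tau-\log(1+\tau)\}/2$ be the Kullback--Leibler divergence of $N(0,1+\tau)$ from $N(0,1)$.
For $j\leq m$ and $t\geq0$, let
\[
\Delta_{j,m}(t)=\max\Bigl\{\sum_{d_{j}<i\leq d_{m}}\lambda_{i}\tau_{i}\;:\;\tau_{i}\geq0,\ \sum_{d_{j}<i\leq d_{m}}\varphi(\tau_{i})\leq t\Bigr\}.
\]
This is the largest mean bias that independent signals $h_{i}\sim N(0,\tau_{i})$ can create while moving the distribution of the data by at most $t$.
Let $v_{j,m}$ and $\mu_{j,m}$ be the Euclidean norm and the maximum of $(\lambda_{i})_{d_{j}<i\leq d_{m}}$; both are zero if $j=m$.
Clearly $\Delta_{j,m}(t)$ increases with $t$ and with the interval $(j,m]$.
Lemma \ref{Ldelta} shows that, for $j\leq k\leq m$ and $a\geq1$,
\begin{gather}
\Delta_{j,m}(t)\leq\Delta_{j,k}(t)+\Delta_{k,m}(t),\qquad \Delta_{j,m}(at)\leq a\Delta_{j,m}(t),
\label{sub}\\
\max\{2v_{j,m}\sqrt{t},\,2\mu_{j,m}t\}\leq\Delta_{j,m}(t)\leq2v_{j,m}\sqrt{t}+2\mu_{j,m}t.
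\label{size}
\end{gather}
Let $\bar{m}(C)=\max\{m:D_{m}\leq C\}$, and put
\[
\Gamma_{m}(C)=\frac{\Delta_{\bar{m}(C),m}(\log(eD_{m}/C))}{D_{m}},
\qquad
\Gamma(C)=\sup_{m>\bar{m}(C)}\Gamma_{m}(C).
\]
An empty supremum is zero. In an infinite design, we also put
\[
\gamma=\limsup_{m\to\infty}\frac{\Delta_{0,m}(\log D_{m})}{D_{m}}\in[0,\infty].
\]

\section{Oracle inequalities attainable by model selection}

First, we give a nonasymptotic description of the attainable pairs $(\kappa,C)$.
Next, we deduce the best leading constant.

\begin{thm}
\label{Tmain}
For each $\varepsilon\in(0,1]$, there is a constant $K$ depending only on $\varepsilon$ such that the following holds in every commuting design and for all $\kappa,C\geq1$.
\begin{enumerate}
\item[(a)] If some rule attains $(\kappa,C)$, then $\Gamma(KC)\leq(1+\varepsilon)\kappa$.
\item[(b)] Suppose that $(1+\varepsilon)\Gamma(C)\leq\kappa$.
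Put $m_{0}=\bar{m}(KC)$, $p_{m_{0}}=D_{m_{0}}$, and $p_{m}=\kappa D_{m}$ for $m>m_{0}$.
Then the minimizer of $\IC_{p}$ over $m\geq m_{0}$ attains $((1+\varepsilon)\kappa,3KC)$.
\end{enumerate}
\end{thm}

We prove this theorem in the appendix.

\begin{rem}
The rule in (b) changes MSPIC in two ways: it discards the smallest submodels, and it multiplies the log-determinant by a constant.
By the two parts, if any rule attains $(\kappa,C)$, then a rule of this form attains $((1+\varepsilon)^{3}\kappa,3K^{2}C)$.
The competing rule may use the bootstrap, cross-validation, or anything else.
\end{rem}

\begin{thm}
\label{Tconst}
In an infinite commuting design, let $\kappa^{*}$ be the infimum of the $\kappa\geq1$ for which some rule attains $(\kappa,C)$ with some $C$, where $\inf\emptyset=\infty$. Then
\[
\kappa^{*}=\max\{1,\gamma\}.
\]
\end{thm}

\begin{proof}
Fix $C$. By (\ref{sub}) and (\ref{size}), we have $0\leq\Delta_{0,m}(t)-\Delta_{\bar{m}(C),m}(t)=\mathrm{O}(t)$ as $t\to\infty$, uniformly in $m$.
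Also $\log(eD_{m}/C)\sim\log D_{m}=\mathrm{o}(D_{m})$. Hence, by (\ref{sub}),
\begin{equation}
\limsup_{m\to\infty}\Gamma_{m}(C)=\gamma.
\label{limsup}
\end{equation}
For $C\geq e$, it follows that $\gamma\leq\Gamma(C)\leq\sup_{D_{m}>C}\Delta_{0,m}(\log D_{m})/D_{m}$.
Thus $\Gamma(C)\to\gamma$ as $C\to\infty$.
Part (a) of Theorem \ref{Tmain} gives $\kappa^{*}\geq\gamma$, and part (b) gives $\kappa^{*}\leq\max\{1,\gamma\}$.
\end{proof}

\begin{rem}
The closest earlier results concern plug-in predictive distributions, whose loss $\sum_{i\leq d_{m}}\lambda_{i}z_{i}^{2}+B_{m}$ is quadratic.
For constant $\lambda_{i}$, the efficiency of unbiased risk minimization goes back to \citet{Shibata} and \citet{Li87}.
For growing $\lambda_{i}$, see \citet{CGPT}, \citet{CG}, and \citet{Golubev}.
By Theorem 4 of \citet{CG}, unbiased risk minimization is efficient for that loss when $\lambda_{i}=i^{b}$, for every $b\geq0$.
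For Bayesian predictive distributions, Theorem \ref{Tconst} gives $\kappa^{*}=\infty$ as soon as $b>1/2$; see Section \ref{Sblur}.

Our lower bound combines two known ideas.
A small risk at one point limits the risk elsewhere, as in \citet{Lepski} and \citet{BL}.
Random alternatives hide a diffuse signal, as in \citet{IS}.
Here we obtain the exact constant for arbitrary $(\lambda_{i})$.
\end{rem}

\begin{rem}
\label{Ravg}
The mixture of the predictive distributions with weights $1/\{(m+1)(m+2)\}$ has loss at most $L_{m}+4\log(m+2)$ for every $m$.
This is the standard mixture bound; see \citet{Barron}.
If the eigenvalues of $Q$ are bounded below, then $D_{m}$ grows at least linearly, and the mixture satisfies the oracle inequality for every $\kappa>1$.
Its remainder depends only on $\kappa$ and that lower bound.
Selection is known to have a worse remainder than averaging when the leading constant is exactly one \citep{JRT}.
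When $\gamma=\infty$, it fails with every leading constant.
\end{rem}

The next result carries Theorem \ref{Tmain} over to any design within a bounded factor of a commuting one.
The constants lost do not depend on the dimension.

\begin{prop}
\label{Pcomp}
Consider two finite designs with $Q'\preceq Q\preceq\beta Q'$. Their losses satisfy $L'_{m}\leq L_{m}\leq\beta^{2}L'_{m}$ for all $m$, $h$, and $x$.
\end{prop}

\begin{proof}
The definition of $S_{m}$ gives $S'_{m}\preceq S_{m}\preceq\beta S'_{m}$.
Let $Q_{m}$ be the leading $d_{m}\times d_{m}$ block of $Q$.
By the Woodbury identity, the leading block of $S_{m}$ is $Q_{m}(I+Q_{m})^{-1}$.
So $D_{m}-\tr(S_{m}\Pi_{m})$ is the sum of $f(u)=\log(1+u)-u/(1+u)$ over the eigenvalues of $Q_{m}$.
Since $f(0)=0$ and $f'(u)=u/(1+u)^{2}$, the function $f$ is increasing and $f(\beta u)\leq\beta^{2}f(u)$.
The ordered eigenvalues of $Q_{m}$ lie between those of $Q'_{m}$ and $\beta Q'_{m}$, so (\ref{loss}) gives the claim.
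\end{proof}

\section{Information criteria on the two sides of the threshold}

We now consider MSPIC without any modification.

\begin{thm}
\label{Tmspic}
In an infinite commuting design, let $\hat{m}$ minimize $\mathrm{MSPIC}$.
\begin{enumerate}
\item[(a)] If $\gamma<1$, then $\hat{m}$ is efficient.
\item[(b)] If $\gamma>1$, then $R(h,\hat{m})=\infty$ for every $h$, and no rule is efficient.
\end{enumerate}
\end{thm}

See the appendix for the proof.
The two thresholds coincide because $\Delta_{j,m}(t)$ has two meanings.
It is the Chernoff bound at level $e^{-t}$ for the noise $\sum\lambda_{i}(z_{i}^{2}-1)$ in the criterion.
It is also, for large $t$, the bias that can escape every test of level $e^{-t}$.

When $\gamma>1$, the cost $D_{m}$ of a submodel has to be replaced by a larger one.
We identify that cost for monotone designs of polynomial growth.

\begin{thm}
\label{Trepair}
Consider an infinite commuting design with $d_{m}=m$, in which $\lambda_{i}$ is nondecreasing and bounded by a polynomial in $i$.
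Put $p^{*}_{0}=0$ and
\[
p^{*}_{m}=\max\{D_{m},\,\Delta_{0,m}(\log m)\}\qquad(m\geq1).
\]
\begin{enumerate}
\item[(a)] Let $\varepsilon\in(0,1]$, $p_{0}=0$, and $p_{m}=\max\{D_{m},(1+\varepsilon)\Delta_{0,m}(\log m)\}$.
There is $C<\infty$ such that the minimizer $\hat{m}$ of $\IC_{p}$ satisfies
\[
R(h,\hat{m})\leq(1+\varepsilon)^{2}\min_{m}(B_{m}+p^{*}_{m})+C\quad\text{for all }h.
\]
\item[(b)] Every rule with $R(0,\hat{m})<\infty$ satisfies
\[
\liminf_{m\to\infty}\ \frac{1}{p^{*}_{m}}\sup_{h\in\mathcal{M}_{m}}R(h,\hat{m})\geq1.
\]
\end{enumerate}
\end{thm}

This theorem is also proved in the appendix.

\begin{rem}
\citet{BM} showed, for quadratic loss, that penalties below a minimal level make the selected dimension explode.
Theorem \ref{Tmspic}(b) is an explosion of this kind, although the criterion is exactly unbiased.

Putting a quantile of the noise into the penalty is the idea of the risk hull method of \citet{CG}.
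In its Gaussian approximation, their term is about $v_{0,m}(2\log v_{0,m}^{2})^{1/2}$.
For $\lambda_{i}=i^{b}$ with $b>1/2$, this exceeds $p^{*}_{m}$ by the factor $(b+1/2)^{1/2}$.
A lower quantile suffices here because overfitting costs only $D_{m}$.
\end{rem}

\section{Examples}

\subsection{Extrapolation from blurred data}
\label{Sblur}

Suppose that the present instrument attenuates the $i$-th Fourier coefficient of a curve by $i^{-b/2}$, and that the future instrument does not.
Then $\lambda_{i}=ci^{b}$ for a constant $c$. Let $d_{m}=m$.
For $b>0$, (\ref{size}) gives
\[
D_{m}\sim bm\log m,\qquad
\Delta_{0,m}(\log D_{m})\sim 2c\,m^{b+1/2}\sqrt{\frac{\log m}{2b+1}}.
\]
So $\gamma=0$ for $b\leq1/2$, and $\gamma=\infty$ for $b>1/2$.
To see the transition, take $\lambda_{i}\sim a\sqrt{i\log i}$.
Then $D_{m}\sim(m\log m)/2$ and $\Delta_{0,m}(\log D_{m})\sim\sqrt{2}\,am\log m$, so $\gamma=\sqrt{8}\,a$.
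Table \ref{Tab} lists the consequences.

\begin{table}[ht]
\caption{The best leading constant over all rules, and the behavior of MSPIC.}
\centering
\begin{tabular}{ll|cl}
\hline
$\lambda_{i}$ & range & $\kappa^{*}$ & MSPIC\\
\hline
$ci^{b}$ & $0\leq b\leq1/2$ & $1$ & efficient\\
$\sim a\sqrt{i\log i}$ & $0<a<1/\sqrt{8}$ & $1$ & efficient\\
$\sim a\sqrt{i\log i}$ & $a>1/\sqrt{8}$ & $\sqrt{8}\,a$ & infinite risk\\
$ci^{b}$ & $b>1/2$ & $\infty$ & infinite risk\\
\hline
\end{tabular}
\label{Tab}
\end{table}

For $b>1/2$, the worst risk over $\mathcal{M}_{m}$ takes three different orders.
It is $m\log m$ for the Bayesian predictive distribution with $m$ known.
It is $m^{b+1/2}\sqrt{\log m}$ when $m$ must be selected, by Theorem \ref{Trepair}.
It is $m^{b+1}$ for the plug-in distribution with $m$ known.

\subsection{Long horizons under covariate shift}

Now let the target sample be about $c$ times as large as the data, with a bounded change in the design.
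The matrix $Q$ need not commute with the projections.

\begin{thm}
\label{Thorizon}
Let $\kappa>1$ and $\beta\geq1$. There are constants $K$ and $c_{0}$, depending only on $\kappa$ and $\beta$, with the following property.
Suppose that $d_{m}=m$ for $m=0,\ldots,d$, that $c\geq c_{0}$, and that
\[
\beta^{-1}c\,g^{(p)}\preceq g^{(q)}\preceq c\,g^{(p)}.
\]
\begin{enumerate}
\item[(a)] The minimizer of $\mathrm{MSPIC}$ attains $(\kappa,\,Kc^{2}/\log c)$.
\item[(b)] If $d\geq(c/\log c)^{2}$, then no rule attains $(\kappa,\,K^{-1}c^{2}/\log c)$.
\end{enumerate}
\end{thm}

The appendix contains the proof.
A correct submodel of dimension $k$ has risk about $k\log c$.
The unavoidable remainder is negligible against this risk exactly when
\[
c=\mathrm{o}(\sqrt{k}\log k).
\]
The square root has the same origin as the lower bound of \citet{Li89} for honest confidence balls: a squared bias of order $\sqrt{k}$, spread over $k$ coordinates, cannot be reliably detected.
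In contrast, the remainder of the mixture in Remark \ref{Ravg} stays bounded as $c\to\infty$.

\section{Discussion and Conclusion}

We have determined when the best Bayesian predictive distribution in a nested family can be matched by selecting a submodel.
In commuting designs, the best leading constant is $\max\{1,\gamma\}$.
MSPIC is efficient for $\gamma<1$, and its failure for $\gamma>1$ cannot be cured by another criterion.
In that region one must either accept a larger risk, as in Theorem \ref{Trepair}, or average over submodels.

Some cases remain open.
At $\gamma=1$ we know that $\kappa^{*}=1$, but we have not decided the behavior of MSPIC itself.
For noncommuting designs, our results are sharp only up to constant factors, and they require comparability with a commuting design.
We have not treated non-nested families, unknown variances, or non-Gaussian models.

\appendix
\section*{Appendix}

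The proofs rest on four lemmas.
They give the properties of $\Delta$ (Lemma \ref{Ldelta}), a bound for the random part of the loss (Lemma \ref{Lloss}), a prior that hides a bias of size $\Delta$ (Lemma \ref{Lhide}), and a risk bound for general penalties (Lemma \ref{Lupper}).
The design is commuting except in the proof of Theorem \ref{Thorizon}.

We use the following consequence of the maximal inequality several times.
If $s>0$ and $e^{sY_{m}}$ is a supermartingale starting at one, then
\begin{equation}
\PP(\sup\nolimits_{m}Y_{m}\geq y)\leq e^{-sy}\quad(y>0),\qquad \E\sup\nolimits_{m}Y_{m}\leq1/s.
\label{ville}
\end{equation}

\begin{lem}
\label{Ldelta}
Inequalities (\ref{sub}) and (\ref{size}) hold. For $j<m$ and $t>0$,
\begin{equation}
\PP\Bigl(\max_{j<k\leq m}\sum_{d_{j}<i\leq d_{k}}\lambda_{i}(z_{i}^{2}-1)\geq\Delta_{j,m}(t)\Bigr)\leq e^{-t}.
\label{chernoff}
\end{equation}
\end{lem}

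\begin{proof}
Restricting a feasible $\tau$ to the two subintervals gives the first inequality in (\ref{sub}).
The second follows from $\varphi(\tau/a)\leq\varphi(\tau)/a$, which holds by convexity.

The lower bounds in (\ref{size}) follow from $\varphi(\tau)\leq\tau^{2}/4$ and $\varphi(\tau)\leq\tau/2$.
Since $e^{u}\geq1+u+u^{2}/2$, we have $\varphi(u+u^{2}/2)\geq u^{2}/4$ for $u\geq0$.
Thus $\tau\leq2\sqrt{\varphi(\tau)}+2\varphi(\tau)$, and the Cauchy--Schwarz inequality gives the upper bound.
This upper bound is the familiar one of \citet{LM}.

For (\ref{chernoff}), choose $s\in(0,1/(2\mu_{j,m}))$ so that $\tau_{i}=2s\lambda_{i}/(1-2s\lambda_{i})$ satisfies $\sum\varphi(\tau_{i})=t$.
Using $s\lambda_{i}(1+\tau_{i})=\tau_{i}/2$, we obtain
\[
\log\E e^{s\sum\lambda_{i}(z_{i}^{2}-1)}
=\sum\Bigl\{\frac{1}{2}\log(1+\tau_{i})-s\lambda_{i}\Bigr\}
=s\sum\lambda_{i}\tau_{i}-t\leq s\Delta_{j,m}(t)-t.
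\]
Now apply Doob's inequality to the exponential submartingale.
\end{proof}

\begin{lem}
\label{Lloss}
For every rule, every $h$, and $\eta\in(0,1)$,
\[
(1-\eta)\E_{h}(D_{\hat{m}}+B_{\hat{m}})-8/\eta\leq R(h,\hat{m})\leq(1+\eta)\E_{h}(D_{\hat{m}}+B_{\hat{m}})+8/\eta.
\]
\end{lem}

\begin{proof}
Let $U_{m}=L_{m}-D_{m}-B_{m}$.
We have $\log\E e^{u(z_{i}^{2}-1)}\leq2u^{2}$ for $|u|\leq1/4$, and $\{\lambda/(1+\lambda)\}^{2}\leq\log(1+\lambda)$.
So (\ref{ville}) applies to $Y_{m}=\pm U_{m}-\eta D_{m}$ with $s=\eta/4$.
Hence $\E\sup_{m}(|U_{m}|-\eta D_{m})\leq8/\eta$.
\end{proof}

\begin{lem}
\label{Lhide}
For $\eta\in(0,1/2)$, there is $\underline{t}$, depending only on $\eta$, with the following property.
Let $j<m$ and $t\geq\underline{t}$.
There is a prior $\nu$, under which $h_{i}=0$ unless $d_{j}<i\leq d_{m}$, such that for every observable event $A$ with $\PP_{0}(A)\leq e^{-t}$,
\[
\PP_{\nu}\bigl(A^{c}\text{ occurs and }\min\{G,\hat{G}\}\geq(1-\eta)\Delta_{j,m}(t)\bigr)\geq1-\eta.
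\]
Here $G=\sum\lambda_{i}h_{i}^{2}$ and $\hat{G}=\sum\lambda_{i}(x_{i}^{2}-1)$, with sums over $d_{j}<i\leq d_{m}$.
In particular, a rule with $\PP_{0}(\hat{m}>j)\leq e^{-t}$ satisfies
\begin{equation}
\sup_{h\in\mathcal{M}_{m}}R(h,\hat{m})\geq(1-\eta)^{2}\Delta_{j,m}(t).
\label{hidden}
\end{equation}
\end{lem}

\begin{proof}
Write $\Delta=\Delta_{j,m}(t)$, and let $\tau$ be a maximizer in the definition of $\Delta_{j,m}((1-\eta/2)t)$.
By (\ref{sub}), $(1-\eta/2)\Delta\leq\sum\lambda_{i}\tau_{i}\leq\Delta$.
Choose $T=T(\eta)\geq1$ so that $u/2\leq(1+\eta/4)\varphi(u)$ for $u>T$.
Under $\nu$, let the coordinates be independent, with
\[
h_{i}\sim N(0,\tau_{i})\ \text{ if }\tau_{i}\leq T,\qquad h_{i}=\sqrt{\tau_{i}}\ \text{ if }\tau_{i}>T.
\]

Let $\Lambda$ be the log-likelihood ratio of the marginal distribution of $x$ to $\PP_{0}$.
Under $\PP_{\nu}$, it is a sum of independent terms.
A coordinate of the first kind contributes mean $\varphi(\tau_{i})$ and variance $\tau_{i}^{2}/2$.
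A coordinate of the second kind contributes mean $\tau_{i}/2$ and variance $\tau_{i}$.
Since $\varphi(u)\geq u^{2}/\{4(1+u)\}$, we get
\[
\E_{\nu}\Lambda\leq(1+\eta/4)(1-\eta/2)t\leq(1-\eta/4)t,\qquad \mathrm{Var}_{\nu}\Lambda\leq2(1+T)t.
\]
By a change of measure and Chebyshev's inequality,
\[
\PP_{\nu}(A)\leq e^{(1-\eta/8)t}\PP_{0}(A)+\PP_{\nu}\bigl(\Lambda>(1-\eta/8)t\bigr)
\leq e^{-\eta t/8}+\frac{128(1+T)}{\eta^{2}t}.
\]

Both $G$ and $\hat{G}$ have mean $\sum\lambda_{i}\tau_{i}$. By (\ref{size}), their variances are at most
\[
2(1+T)^{2}v_{j,m}^{2}+4\mu_{j,m}\Delta\leq\{(1+T)^{2}/2+2\}\Delta^{2}/t.
\]
Thus the probabilities of $A$, of $G<(1-\eta)\Delta$, and of $\hat{G}<(1-\eta)\Delta$ tend to zero as $t\to\infty$, uniformly over designs.
This proves the first claim.
For (\ref{hidden}), take $A=\{\hat{m}>j\}$ and note that $L_{\hat{m}}\geq B_{\hat{m}}=G$ on $A^{c}$.
\end{proof}

\begin{lem}
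\label{Lupper}
For $\eta\in(0,1)$, there is $\overline{t}$, depending only on $\eta$, with the following property.
Let $p_{m}\geq D_{m}$ be nondecreasing for $m\geq m_{0}$. Suppose that there are numbers $t_{m}\geq\overline{t}$ with
\begin{equation}
(1+\eta)\Delta_{m_{0},m}(t_{m})\leq p_{m}\qquad(m>m_{0}).
\label{pen}
\end{equation}
Group the indices $m>m_{0}$ according to which interval $((1+\eta/4)^{a-1},(1+\eta/4)^{a}]$, $a\in\mathbb{Z}$, contains $p_{m}$.
Let $\mathcal{E}$ consist of the last index of each nonempty group, and suppose that $H=\sum_{n\in\mathcal{E}}D_{n}e^{-t_{n}}<\infty$.
\begin{enumerate}
\item[(i)] Almost surely, $\IC_{p}$ has a minimum over $m\geq m_{0}$.
If a rule $\hat{m}\geq m_{0}$ comes within a constant $\rho\geq0$ of this minimum, then
\[
\E_{h}(D_{\hat{m}}+B_{\hat{m}})\leq(1+\eta)\min_{k\geq m_{0}}(p_{k}+B_{k}+\rho)+2H.
\]
\item[(ii)] Suppose that $p_{m}$ is nonnegative and nondecreasing on all $m\geq0$, and let $\hat{m}$ minimize $\IC_{p}$ over all $m\geq0$.
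Then, for some $C<\infty$ independent of $h$,
\[
\E_{h}(D_{\hat{m}}+B_{\hat{m}})\leq(1+\eta)\min_{k\geq0}(p_{k}+B_{k})+C.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Fix $k\geq m_{0}$, and put $r=p_{k}+B_{k}+\rho$ and $\delta=\eta/10$.
Let $V_{m}$ and $W_{m}$ be the sums of $\lambda_{i}(z_{i}^{2}-1)$ and of $2\lambda_{i}h_{i}z_{i}$ over $i\leq d_{m}$, minus the same sums over $i\leq d_{k}$.
Both are martingales as $m$ moves away from $k$ in either direction.
The inequality $\IC_{p}(m)\leq\IC_{p}(k)+\rho$, which $\hat{m}$ satisfies, is equivalent to
\begin{equation}
p_{m}+B_{m}\leq r+V_{m}+W_{m}.
\label{basic}
\end{equation}
Let $n_{0}\geq k$ be the last index with $p_{n_{0}}\leq4r/\delta^{2}$.

First, consider the indices $m_{0}\leq m\leq n_{0}$. By (\ref{size}) and (\ref{pen}),
\[
v:=v_{m_{0},n_{0}}\leq\frac{2r}{\delta^{2}\overline{t}^{1/2}},\qquad
\mu:=\mu_{m_{0},n_{0}}\leq\frac{2r}{\delta^{2}\overline{t}}.
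\]
Doob's $L^{2}$ inequality gives
\[
\E\max_{m_{0}\leq m\leq n_{0}}|V_{m}|\leq4\sqrt{2}\,v,\qquad
\E\max_{k\leq m\leq n_{0}}|W_{m}|\leq4\sqrt{\mu r}.
\]
If $k>m_{0}$, let $m$ decrease from $k$ to $m_{0}$.
The variance of each increment of $W_{m}$ is at most $4\mu$ times the increment of $B_{m}$.
So (\ref{ville}) with $s=\delta/(2\mu)$ gives
\[
\E\max_{m_{0}\leq m\leq k}\{W_{m}-\delta(B_{m}-B_{k})\}\leq2\mu/\delta.
\]
Therefore $\xi=\max_{m_{0}\leq m\leq n_{0}}(V_{m}+W_{m}-\delta B_{m})_{+}$ satisfies $\E\xi\leq\delta r$ once $\overline{t}$ is large in terms of $\eta$.
By (\ref{basic}),
\begin{equation}
D_{\hat{m}}+B_{\hat{m}}\leq(r+\xi)/(1-\delta)\quad\text{on }\{\hat{m}\leq n_{0}\}.
\label{small}
\end{equation}

Next, take $n\in\mathcal{E}$ with $n>n_{0}$, so that $r<\delta^{2}p_{n}/4$.
By (\ref{chernoff}) and (\ref{pen}),
\[
\PP\Bigl(\max_{k<m\leq n}V_{m}\geq\frac{p_{n}}{1+\eta}\Bigr)\leq e^{-t_{n}}.
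\]
The variance of $W_{n}$ is at most $4\mu_{m_{0},n}r\leq\delta^{2}p_{n}^{2}/(2t_{n})$.
The maximal inequality for Gaussian random walks thus gives
\[
\PP\Bigl(\max_{k<m\leq n}W_{m}\geq\delta p_{n}\Bigr)\leq e^{-t_{n}}.
\]
Outside these two events, every $m>n_{0}$ in the group of $n$ satisfies
\[
r+V_{m}+W_{m}\leq p_{n}\Bigl(\frac{\delta^{2}}{4}+\frac{1}{1+\eta}+\delta\Bigr)<\frac{p_{n}}{1+\eta/4}<p_{m}.
\]
Here we used $(1+\eta/4)^{-1}-(1+\eta)^{-1}\geq3\delta$.
So the probability that this group contains an index $m>n_{0}$ satisfying (\ref{basic}) is at most $2e^{-t_{n}}$.

These probabilities are summable because $H<\infty$.
By the Borel--Cantelli lemma, only finitely many indices satisfy (\ref{basic}), and the minimum exists.
Moreover, $\E[D_{\hat{m}};\hat{m}>n_{0}]\leq2H$, and $B_{\hat{m}}\leq B_{k}\leq r$ on $\{\hat{m}>n_{0}\}$.
Together with (\ref{small}), this yields
\[
\E_{h}(D_{\hat{m}}+B_{\hat{m}})\leq\frac{1+\delta}{1-\delta}\,r+2H\leq(1+\eta)r+2H.
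\]

(ii) Put $\rho=p_{m_{0}}+\sum_{i\leq d_{m_{0}}}\lambda_{i}$ and $\tilde{m}=\max\{\hat{m},m_{0}\}$. If $\hat{m}<m_{0}$, then
\[
0\leq\IC_{p}(m_{0})-\IC_{p}(\hat{m})\leq\rho-\sum_{d_{\hat{m}}<i\leq d_{m_{0}}}\lambda_{i}x_{i}^{2}.
\]
Hence part (i) applies to $\tilde{m}$.
Since $h_{i}^{2}\leq2x_{i}^{2}+2z_{i}^{2}$, the same display gives $\E_{h}(B_{\hat{m}}-B_{\tilde{m}})\leq4\rho$.
Finally, $D_{\hat{m}}\leq D_{\tilde{m}}$ and $\min_{k\geq m_{0}}(p_{k}+B_{k})\leq p_{m_{0}}+\min_{k\geq0}(p_{k}+B_{k})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmain}]
We show that each part holds for every sufficiently large $K$.

(a) Fix $\eta\in(0,1/5)$, and define $\delta\in(0,\eta)$ by $\delta\log(e/\delta)=\eta$.
Put $C'=KC$. Write $\Gamma_{m}=\Gamma_{m}(C')$ for $m>\bar{m}(C')$, and set $\Gamma_{\bar{m}(C')}=0$.
For $m>\bar{m}(C')$, define
\begin{equation}
j=\bar{m}(\max\{C',\delta D_{m}\}),\qquad
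t=\log\frac{\delta D_{m}}{34C},\qquad
t'=\log\frac{eD_{m}}{C'}.
\label{choice}
\end{equation}
Then $\bar{m}(C')\leq j<m$ and $D_{j+1}>\delta D_{m}$.
If $K$ is large in terms of $\eta$, then $t\geq\max\{\underline{t},t'\}$ and $C\leq\eta D_{m}$.

First, we bound the contribution of the coordinates up to $d_{j}$.
If $j>\bar{m}(C')$, then $C'<D_{j}\leq\delta D_{m}$.
By (\ref{sub}) and the monotonicity of $u\log(e/u)$ on $(0,1]$,
\[
\Delta_{\bar{m}(C'),j}(t')\leq\frac{t'}{\log(eD_{j}/C')}\,\Gamma_{j}D_{j}
\leq\Gamma_{j}D_{j}\log\frac{eD_{m}}{D_{j}}\leq\eta\Gamma_{j}D_{m}.
\]
Thus, whether or not $j=\bar{m}(C')$,
\begin{equation}
\Gamma_{m}\leq\Delta_{j,m}(t')/D_{m}+\eta\Gamma_{j}.
\label{rec}
\end{equation}

Next, let $\hat{m}$ attain $(\kappa,C)$.
Since $R^{*}(0)=0$, Lemma \ref{Lloss} with $1/2$ in place of $\eta$ gives $\E_{0}D_{\hat{m}}\leq2C+32\leq34C$.
By Markov's inequality, $\PP_{0}(\hat{m}>j)\leq e^{-t}$.
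On $\mathcal{M}_{m}$ we have $R^{*}\leq D_{m}$, so (\ref{hidden}) gives
\[
(1-\eta)^{2}\Delta_{j,m}(t')\leq\kappa D_{m}+C\leq(1+\eta)\kappa D_{m}.
\]
By (\ref{rec}) and induction on $m$, we obtain $\Gamma_{m}\leq(1+\eta)\kappa/(1-\eta)^{3}$.
This is at most $(1+\varepsilon)\kappa$ when $\eta$ is small.

(b) Define $\eta$ by $(1+\eta)^{2}=1+\varepsilon$, and put $t_{m}=(1+\eta)\log(eD_{m}/C)$.
For $m>m_{0}$ and large $K$, we have $t_{m}\geq\log K\geq\overline{t}$. By (\ref{sub}),
\[
(1+\eta)\Delta_{m_{0},m}(t_{m})\leq(1+\eta)^{2}\Gamma(C)D_{m}\leq p_{m}.
\]
The numbers $\kappa D_{n}$, $n\in\mathcal{E}$, exceed $\kappa C$ and lie in distinct intervals of a geometric grid. Hence
\[
H\leq C\sum_{n\in\mathcal{E}}(C/D_{n})^{\eta}\leq K'C,
\]
where $K'$ depends only on $\eta$.
Also $\min_{k\geq m_{0}}(p_{k}+B_{k})\leq\kappa R^{*}(h)+KC$: use the oracle index if it exceeds $m_{0}$, and use $m_{0}$ otherwise.
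Lemmas \ref{Lupper}(i) and \ref{Lloss} give
\[
R(h,\hat{m})\leq(1+\varepsilon)\{\kappa R^{*}(h)+KC\}+4K'C+8/\eta.
\]
The claim follows when $K\geq4K'+8/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmspic}]
(a) Since $\Gamma(C)\to\gamma<1$, we can choose $C$ such that $(1+\eta)^{2}\Gamma(C)\leq1$ for all small $\eta$.
The preceding proof, with $\kappa=1$, verifies the hypotheses of Lemma \ref{Lupper} for $p_{m}=D_{m}$.
By Lemmas \ref{Lupper}(ii) and \ref{Lloss}, MSPIC attains $((1+\eta)^{2},C_{\eta})$ for some finite $C_{\eta}$.

(b) Theorem \ref{Tconst} shows that no rule is efficient.
Suppose that MSPIC has finite risk at some $h$. We show that $\gamma\leq1$.
By Lemma \ref{Lloss}, there is $C\geq1$ with $\E_{h}D_{\hat{m}}\leq34C$. Let
\[
A_{j}=\Bigl\{\IC_{D}(n)<\min_{k\leq j}\IC_{D}(k)\ \text{for some }n>j\Bigr\}.
\]
This event implies $\hat{m}>j$, and it is increasing in each $x_{i}^{2}$.
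The $x_{i}^{2}$ are independent, and each is stochastically smallest when $h_{i}=0$. Therefore
\[
\PP_{0}(A_{j})\leq\PP_{h}(A_{j})\leq34C/D_{j+1}.
\]

Fix $\eta\in(0,1/5)$, and use the notation of (\ref{choice}) and (\ref{rec}).
Then $\PP_{0}(A_{j})\leq e^{-t}$, so Lemma \ref{Lhide} applies to $A_{j}$.
Under $\PP_{\nu}$ we have $x_{i}=z_{i}$ for $i\leq d_{j}$. By Kolmogorov's inequality,
\[
\max_{k\leq j}\Bigl|\sum_{d_{k}<i\leq d_{j}}\lambda_{i}(x_{i}^{2}-1)\Bigr|\leq4v_{0,j}
\]
with probability at least $7/8$.
This event therefore meets the event in Lemma \ref{Lhide}.
On their intersection, $\IC_{D}(m)\geq\IC_{D}(k)$ for some $k\leq j$, and so
\[
(1-\eta)\Delta_{j,m}(t')\leq\hat{G}\leq D_{m}+4v_{0,j}.
\]
By (\ref{size}), $v_{0,j}\leq v_{0,\bar{m}(C')}+\Gamma_{j}D_{j}/2\leq v_{0,\bar{m}(C')}+\eta\Gamma_{j}D_{m}/2$.
Substituting into (\ref{rec}), we obtain
\[
\Gamma_{m}\leq\frac{1+4v_{0,\bar{m}(C')}/D_{m}}{1-\eta}+4\eta\Gamma_{j}.
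\]
By induction, $(\Gamma_{m})$ is bounded.
As $m\to\infty$, we have $j\to\infty$, so (\ref{limsup}) gives $\gamma\leq1/\{(1-\eta)(1-4\eta)\}$.
Letting $\eta\to0$ shows that $\gamma\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Trepair}]
(a) Define $\eta$ by $(1+\eta)^{2}=1+\varepsilon$, put $t_{m}=(1+\eta)\log m$, and choose $m_{0}$ with $\log m_{0}\geq\overline{t}$.
Then (\ref{pen}) follows from (\ref{sub}).
We have $D_{n}e^{-t_{n}}=\mathrm{O}(n^{-\eta}\log n)$.
Since $p_{n}$ is bounded by a polynomial in $n$, the successive elements of $\mathcal{E}$ are bounded below by a geometric sequence with ratio greater than one.
So $H<\infty$.
The claim follows from Lemmas \ref{Lupper}(ii) and \ref{Lloss} and from $p_{m}\leq(1+\varepsilon)p^{*}_{m}$.

(b) Fix $\eta\in(0,1/2)$.
First, take $h\in\mathcal{M}_{m}$ with $\lambda_{m}h_{m}^{2}\geq D_{m}$.
Then $D_{k}+B_{k}\geq D_{m}$ for every $k$, and Lemma \ref{Lloss} gives $R(h,\hat{m})\geq(1-\eta)D_{m}-8/\eta$.

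Next, put $j=\lfloor\eta m\rfloor$.
Lemma \ref{Lloss} gives $\E_{0}D_{\hat{m}}<\infty$, and $D_{j+1}\geq(j+1)\log(1+\lambda_{1})$.
So $\PP_{0}(\hat{m}>j)=\mathrm{O}(1/m)$.
For large $m$, we apply (\ref{hidden}) with $t=(1-\eta)\log m$ and use (\ref{sub}) to get
\[
\sup_{h\in\mathcal{M}_{m}}R(h,\hat{m})\geq(1-\eta)^{3}\Delta_{j,m}(\log m).
\]
By monotonicity, $v_{0,j}\leq\sqrt{j}\,\lambda_{j}$ and $\lambda_{j}\leq v_{j,m}/\sqrt{m-j}$.
Thus, for large $m$, (\ref{size}) gives
\[
\Delta_{0,j}(\log m)\leq\frac{\sqrt{j}+\sqrt{\log m}}{\sqrt{m-j}}\,\Delta_{j,m}(\log m)\leq2\sqrt{\eta}\,\Delta_{j,m}(\log m).
\]
Hence $\Delta_{j,m}(\log m)\geq\Delta_{0,m}(\log m)/(1+2\sqrt{\eta})$.
We combine the two lower bounds and let $m\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thorizon}]
Put $u=\log(1+c/\beta)$, so that $u\sim\log c$ and $D_{m}\geq um$.

(a) Fix a small $\eta>0$, depending on $\kappa$. In this part, $K$ denotes constants that depend only on $\eta$ and $\beta$. Put
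\[
V_{m}=z^{\top}(\tilde{S}_{0}-\tilde{S}_{m})z-\tr(\tilde{S}_{0}-\tilde{S}_{m}),\qquad W_{m}=-2z^{\top}\tilde{S}_{m}h.
\]
Up to a term free of $m$, we have $\mathrm{MSPIC}(m)=R_{m}-V_{m}-W_{m}$.
Comparison with the oracle index gives
\begin{equation}
\E R_{\hat{m}}\leq R^{*}(h)+\E V_{\hat{m}}+\E W_{\hat{m}}.
\label{gen}
\end{equation}

First, consider $V_{m}$.
By the Woodbury identity, $\tilde{S}_{m}+I-\Pi_{m}$ is the Schur complement of the leading $m\times m$ block in $I+Q$, padded with zeros.
Successive Schur complements differ by a matrix of rank one.
Hence $\tilde{S}_{j}-\tilde{S}_{m}$ has rank at most $2|m-j|$.
Its operator norm is at most $c$, because $0\preceq\tilde{S}_{m}\preceq cI$.
Diagonalizing it, we obtain $\|V_{m}-V_{j}\|_{4}\leq Kc|m-j|^{1/2}$ in the $L^{4}$ norm.
Set $V_{m}=V_{d}$ for $m>d$.
Splitting $(0,m]$ into dyadic intervals, at most one of each length, gives
\[
\Bigl\|\max_{m\leq2^{a}}|V_{m}|\Bigr\|_{4}\leq\sum_{b=0}^{a}2^{(a-b)/4}Kc\,2^{b/2}\leq Kc\,2^{a/2}.
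\]
Let $n=\lceil c^{2}/u^{2}\rceil$.
We treat the ranges $m\leq n$ and $2^{a-1}n<m\leq2^{a}n$ separately, and use $\E(Y-y)_{+}\leq\E Y^{4}/y^{3}$ on the latter. This yields
\begin{equation}
\E\max_{m}(V_{m}-\eta um)\leq Kc\sqrt{n}+\sum_{a\geq1}\frac{Kc^{4}(2^{a}n)^{2}}{(\eta u2^{a-1}n)^{3}}\leq\frac{Kc^{2}}{u}.
\label{genV}
\end{equation}

Next, consider $W_{m}$.
It is centered Gaussian with variance at most $4cB_{m}$.
So $W_{m}\leq\eta B_{m}+c\zeta_{m}^{2}/\eta$, where each $\zeta_{m}$ is standard normal.
With $\alpha=\eta^{2}u/c$, Jensen's inequality gives
\[
\E\max_{m}(\zeta_{m}^{2}-\alpha m)\leq4\log\sum_{m\geq0}\sqrt{2}\,e^{-\alpha m/4}\leq K\log c.
\]
Thus $\E\max_{m}(W_{m}-\eta B_{m}-\eta um)\leq Kc\log c\leq Kc^{2}/u$.
Together with (\ref{gen}) and (\ref{genV}), this gives
\[
(1-2\eta)\E R_{\hat{m}}\leq R^{*}(h)+Kc^{2}/u.
\]

Finally, we pass from $R_{\hat{m}}$ to the loss.
The proof of Proposition \ref{Pcomp} shows that $\Pi_{m}S_{m}\Pi_{m}\preceq I$. So (\ref{loss}) implies
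\[
L_{m}\leq(1+\eta)B_{m}+D_{m}+(1+1/\eta)|\Pi_{m}z|^{2}.
\]
By (\ref{ville}) with $s=1/4$, we have $\E\max_{m}(|\Pi_{m}z|^{2}-2m)\leq4$.
For large $c$, we also have $2(1+1/\eta)m\leq\eta D_{m}$.
Hence $R(h,\hat{m})\leq(1+\eta)\E R_{\hat{m}}+K$.
It suffices to choose $\eta$ with $(1+\eta)/(1-2\eta)\leq\kappa$.

(b) Suppose that a rule attains $(\kappa,C)$ with $C=c^{2}/(K\log c)$.
By Proposition \ref{Pcomp}, it attains $(\beta^{2}\kappa,C)$ in the commuting design $\lambda_{i}=c/\beta$.
Let $K_{1}$ be the constant of Theorem \ref{Tmain} for $\varepsilon=1$.
Then $\Gamma(K_{1}C)\leq2\beta^{2}\kappa$ in that design.

Put $k=\lfloor K_{1}C/u\rfloor$, so that $k\sim(K_{1}/K)(c/\log c)^{2}$ as $c\to\infty$.
Take $K>4\beta^{6}\kappa^{2}K_{1}$.
For large $c$, we have $2\leq2k\leq d$ and $\bar{m}(K_{1}C)=k$. By (\ref{size}),
\[
\Gamma(K_{1}C)\geq\frac{\Delta_{k,2k}(1)}{2ku}\geq\frac{c}{\beta u\sqrt{k}}\longrightarrow\frac{1}{\beta}\sqrt{\frac{K}{K_{1}}}>2\beta^{2}\kappa.
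\]
This is a contradiction for all large $c$.
\end{proof}

\end{document}
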